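\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Maintaining the Nonlinear Load Flow Solution of a Radial Distribution Network in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Load Flow (LF) problem in a radial distribution network whose loads, taps and switches change one at a time. Existing solvers for the nonlinear equations revisit all $J$ nodes after each change. We show that this is unnecessary. We present a deterministic data structure that processes any change, and reports any voltage or flow to accuracy $\epsilon$, in $O((\delta^{-1}\log\epsilon^{-1})^8\log J)$ arithmetic operations. In networks without reverse flows or shunts, $\delta$ is the true margin to voltage collapse, whatever the R/X ratios. In other networks it is the margin of an explicit comparison network. The structure also approximates the collapse point and the extreme voltages, and it extends to unbalanced multi-phase networks. Lastly, we show that the margin is essential: under the Online Matrix-Vector conjecture, any method needs $J^{1/2-o(1)}$ time per operation close to collapse.
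\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istribution} networks with rooftop generation, electric vehicles and remotely operated switches undergo continual small changes. Control and planning tools therefore solve the Load Flow (LF) problem many times in succession, often on networks that differ in a single load, tap or switch. A local change, however, can move every voltage in the feeder, and the nonlinear equations are solved again in full.

Radial networks are commonly solved by the Newton-Raphson method or by the Backward-Forward Sweep (BFS) \cite{BFS}. Holomorphic embedding \cite{Trias} expands the solution in a power series, at the cost of one sweep per coefficient \cite{HAC19}; see also \cite{Series}. Heidarifar, Andrianesis and Caramanis \cite{HAC}, motivated by real-time applications, solve the Branch Flow Model (BFM) \cite{BW} by Riemannian optimization. They observe that its quadratic equation describes a sphere, that the forward sweep is a retraction, and that a single iteration is already very accurate. All these methods pass over the entire network at least once, even from a warm start.

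Faster updates are known for \emph{linear} models. Examples are compensation methods \cite{Comp}, the branch exchange estimates of \cite{BW}, and dynamic algorithms for resistor networks \cite{GHP}. When applied to constant-power loads, they either leave a modeling error or must be iterated over all loads. Nonlinear network equivalents have been derived by holomorphic embedding \cite{Rao}, for a prescribed direction of load growth.

A guarantee also requires knowing when a solution exists. Sufficient conditions are given in \cite{Wang,Bernstein}, and a necessary and sufficient condition for uniform R/X ratios in \cite{DMS}. Monotonicity properties of the BFM are studied in \cite{CB,Dai}. These works concern one fixed network.

We are not aware of an earlier method that maintains the nonlinear LF solution, to arbitrary accuracy, in time sublinear in the network size. We make four contributions. First, we give such a method, with logarithmic time per change of a load, shunt, impedance, tap or switch. In networks without reverse flows or shunts, it applies at every loading below voltage collapse. Second, we approximate the collapse point and the extreme voltages in polylogarithmic time. Third, we extend the method to multi-phase networks, a setting left open in \cite{HAC}. Fourth, we prove a conditional lower bound showing that the running time must depend polynomially on the inverse margin to collapse.

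The method stores, for each piece of the network, a truncated series describing how that piece responds to \emph{any} conditions at its two ends. The series does not depend on the operating point, so a change elsewhere leaves it valid. We organize the pieces in a top tree \cite{Top}, in the manner of dynamic expression evaluation \cite{CT}.

Section \ref{sPre} reviews the tools we use, and Section \ref{sLF} formulates the dynamic LF problem. Section \ref{sMeth} presents the method and its guarantees. Section \ref{sComp} compares it with existing methods and with lower bounds, and Section \ref{sConc} concludes. The proofs are collected in the Appendix.

\section{Truncated Series and Top Trees}\label{sPre}
This section recalls operations on power series (Subsection \ref{ssSer}) and a data structure for changing trees (Subsection \ref{ssTop}).

\subsection{Truncated Series}\label{ssSer}
All series are formal and have real coefficients. A complex variable or series stands for a pair of real ones. For a fixed number $m$ of variables, two series truncated at total degree $n$ can be multiplied in $O(n^{m+1})$ ring operations \cite{GG}.

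Suppose that $U(\lambda,u)=\alpha u+\beta\lambda+\dots$, where $\alpha$ is invertible and the dots denote terms of higher degree. Then $u'=U(\lambda,u)$ has a unique solution $u=U^{-1}(\lambda,u')$ without constant term. Starting from zero, each step of
\begin{equation}\label{rev}
u\leftarrow u+\alpha^{-1}\big(u'-U(\lambda,u)\big)
\end{equation}
makes one more degree correct. For series without constant terms, the terms of degree at most $n$ of a composition or of such an inverse depend only on the terms of degree at most $n$ of the operands.

For $f=\sum_k f^{(k)}\lambda^k$, we write $f^{[n]}$ for the truncation at degree $n$, and $\|f\|_\lambda=\sum_k|f^{(k)}|\lambda^k$. This norm is submultiplicative. If it is finite for some $\lambda\ge1$, then
\begin{equation}\label{tail}
|f(1)-f^{[n]}(1)|\le\lambda^{-n}\|f\|_\lambda .
\end{equation}

\subsection{Top Trees}\label{ssTop}
\begin{definition}
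Consider a tree with at most two \emph{exposed} nodes. A \emph{boundary node} of a connected subgraph is a node of it that is exposed or meets an edge outside it. A \emph{cluster} is a connected subgraph with at least one edge and at most two boundary nodes. A \emph{top tree} is a binary hierarchy of clusters whose leaves are the edges and whose root is the whole tree. Each nonleaf cluster is the \emph{join} (union) of its two children, which share exactly one node.
\end{definition}

\begin{lemma}[\cite{Top}]\label{lTop}
Top trees for a forest with $n$ nodes can be maintained deterministically in $O(n)$ space under edge insertions, edge deletions, connectivity tests, and the exposure of one or two nodes of a tree. Each operation takes $O(\log n)$ worst-case time and replaces $O(\log n)$ clusters. Each new cluster is a single edge or a join.
\end{lemma}

\section{LF as a Dynamic Problem}\label{sLF}
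We consider a slack node $0$ and nodes $1,\dots,J$, with $J\ge2$, joined by a forest of lines. The tree containing node $0$ is the \emph{energized} network. In it, line $j$ feeds node $j$ from its upstream node $i$, and $\mathcal J'(j)$ is the set of lines leaving $j$. We write $k\succeq j$ if $k$ equals $j$ or lies downstream of it.

Line $j$ has impedance $z_j=r_j+\imath x_j\ne0$ and tap ratio $a_j>0$. If it is later fed from its other end, these become $a_j^2z_j$ and $1/a_j$. Node $j$ has complex demand $s_j$, and a shunt that draws the power $Y_jv_j$. We state the model (Subsection \ref{ssBFM}), the operations to be supported (Subsection \ref{ssOps}), and the margin (Subsection \ref{ssMar}).

\subsection{BFM Formulation}\label{ssBFM}
Let $v_j$ and $l_j$ be the squared voltage and current magnitudes, and $S_j=P_j+\imath Q_j$ the sending-end flow. With a loading factor $\lambda$, the model used in \cite{HAC} reads
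\begin{gather}
S_j=\sum_{j'\in\mathcal J'(j)}S_{j'}+a_j^2z_jl_j+\lambda(s_j+Y_jv_j),\label{b1}\\
v_j=v_i/a_j^2-2\re(z_j^*S_j)+a_j^2|z_j|^2l_j,\label{b2}\\
v_il_j=P_j^2+Q_j^2,\label{b3}
\end{gather}
where $v_0>0$ is given and $^*$ denotes conjugation. A \emph{solution} has all $v_j>0$. The actual loading is $\lambda=1$. The receiving-end flow $S_j'=S_j-a_j^2z_jl_j$ satisfies, by \eqref{b2} and \eqref{b3},
\begin{equation}\label{recv}
|S_j'|^2=a_j^2l_jv_j .
\end{equation}

Let $v_j^\circ=v_i^\circ/a_j^2$, with $v_0^\circ=v_0$, be the no-load values. Replacing $(v_j,l_j,z_j,Y_j)$ by $(v_j/v_j^\circ,\,v_i^\circ l_j,\,z_j/v_j^\circ,\,Y_jv_j^\circ)$ gives the same equations with unit taps and $v_0=1$. We use this \emph{normalized} form in the analysis only. Put $d_j=1-v_j$, and let $\hat S_j=\hat P_j+\imath\hat Q_j=\sum_{k\succeq j}(s_k+Y_k)$ be the lossless flows. The normalized equations are $S_j=S_j'+z_jl_j$ and
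\begin{gather}
S_j'=\lambda\hat S_j-\lambda\sum_{k\succeq j}Y_kd_k+\sum_{k\succ j}z_kl_k,\label{n1}\\
d_j=d_i+2r_jP_j'+2x_jQ_j'+|z_j|^2l_j,\label{n2}\\
l_j=P_j^2+Q_j^2+d_il_j .\label{n3}
\end{gather}
They have a unique solution in series in $\lambda$ without constant terms. Indeed, \eqref{n3} gives each coefficient of $\mathbf l$ from coefficients of lower degree, and \eqref{n1}--\eqref{n2} then give those of $\mathbf S$ and $\mathbf d$. We call this the \emph{load series}.

\subsection{Updates and Queries}\label{ssOps}
An \emph{update} changes $v_0$ or the data of one node or line, opens a line, or closes a line between two different trees. A \emph{query} asks for the voltage of an energized node, or for the flow and current of an energized line. An answer has \emph{accuracy} $\epsilon$ if the errors in the normalized quantities
\begin{equation}\label{four}
d_j,\qquad |z_j|P_j,\qquad |z_j|Q_j,\qquad |z_j|^2l_j
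\end{equation}
are at most $\epsilon$.

\subsection{Margin to Voltage Collapse}\label{ssMar}
\begin{definition}
A network is \emph{forward} if it has no shunts and $r_j,x_j,\hat P_j,\hat Q_j\ge0$ on every line. Its \emph{collapse point} $\lambda_\star$ is the supremum of the loadings at which it has a solution.
\end{definition}

In a forward network, $P_j$, $Q_j$ and $d_j$ are linear forms in $(\lambda,\mathbf l)$ with nonnegative coefficients. Hence \eqref{n3} becomes $\mathbf l=\Psi(\lambda,\mathbf l)$, where $\Psi$ is homogeneous quadratic with nonnegative coefficients. The next lemma applies a standard argument for positive polynomial systems; see, e.g., \cite{FS}.

\begin{lemma}\label{lFwd}
For a forward network and $\lambda>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] a solution exists;
\item[(b)] $\Psi(\lambda,\bar{\mathbf l})\le\bar{\mathbf l}$ for some vector $\bar{\mathbf l}\ge0$;
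\item[(c)] the load series converges at $\lambda$.
\end{enumerate}
In that case its sum is a solution. It satisfies $\mathbf l\le\bar{\mathbf l}$ for every $\bar{\mathbf l}$ in (b), and no solution has a higher voltage at any node.
\end{lemma}
See Appendix \ref{aFwd} for the proof. We handle reverse flows and shunts by comparison.

\begin{definition}
The \emph{envelope} of a normalized network is the forward network on the same tree with impedances $|r_j|+\imath|x_j|$ and lossless real and reactive flows
\[
|\hat P_j|+\sum_{k\succeq j}|\re Y_k|,\qquad |\hat Q_j|+\sum_{k\succeq j}|\im Y_k| .
\]
A network has \emph{margin} $\delta$ if its envelope has $\lambda_\star\ge1+\delta$.
\end{definition}

A forward network is its own envelope, so its margin is the usual loading margin.

\begin{lemma}\label{lMaj}
If a network has margin $\delta$, then the load series $f$ of each quantity in \eqref{four} satisfies $\|f\|_\lambda<1$ for $0<\lambda<1+\delta$.
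\end{lemma}
See Appendix \ref{aMaj} for the proof. The bound does not involve the size or depth of the network.

\section{Proposed Dynamic Method}\label{sMeth}
We define equivalents of clusters (Subsection \ref{ssPort}) and state the main result (Subsection \ref{ssMain}). We then treat network-wide queries (Subsection \ref{ssGlob}) and multi-phase networks (Subsection \ref{ssMulti}).

\subsection{Port Equivalents}\label{ssPort}
We describe a flow $S$ at a node with squared voltage $v$ by
\[
u=\lambda/v,\qquad y=S/v .
\]
The variable $y$ is the stereographic coordinate of the point $(2P,2Q,v-l)/(v+l)$ on the sphere used for retraction in \cite{HAC}. At the receiving end of a line, \eqref{recv} gives $a_j^2l_j=v_j|y|^2$. Hence $S_j=v_jy(1+z_jy^*)$ and $v_i=a_j^2v_j|1+z_j^*y|^2$. The line therefore maps receiving-end values to sending-end values by
\begin{equation}\label{line}
(u,y)\mapsto\Big(\frac{u}{a_j^2|1+z_j^*y|^2},\ \frac{y}{a_j^2(1+z_j^*y)}\Big).
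\end{equation}
We place the load of each node on a pendant edge, called its \emph{stub}, which draws
\begin{equation}\label{stub}
y=s_ju+Y_j\lambda .
\end{equation}
The slack node has a stub with zero load.

A cluster with one boundary node stores a \emph{one-port} $\Phi(\lambda,u)$, the value of $y$ that it draws there. A cluster with two boundary nodes stores a \emph{two-port} $T=(U,W)$ for each choice of the feeding node. This is a series in $(\lambda,u,y)$. It maps the values for the flow leaving at the far node to those for the flow entering at the feeding node.

Two operations convert between the two kinds. The \emph{shear} of $\Phi$ is the two-port $(u,\,y+\Phi(\lambda,u))$. The \emph{closure} of $(U,W)$ is the one-port obtained when nothing leaves the far node:
\begin{equation}\label{close}
\Phi(\lambda,u)=W\big(\lambda,U_0^{-1}(\lambda,u),0\big),\quad U_0=U|_{y=0}.
\end{equation}
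Every join is evaluated by addition, composition, shear and closure. We fix an order $D$ and truncate all stored series at total degree $D+1$.

\subsection{Application to the BFM}\label{ssMain}
An update deletes or inserts the edges concerned and evaluates the new clusters of Lemma \ref{lTop}. Queries are answered by Algorithm \ref{alg}.

\begin{algorithm}[h]
\SetAlgoLined
\KwIn{An energized node or line $j$.}
\KwOut{$v_j$ and, for a line, $S_j$ and $l_j$.}
Expose $0$ and $j$; read the root two-port $(U,W)$ fed at $0$\;
Solve $U(\lambda,u_j,0)=\lambda/v_0$ by \eqref{rev}; set $v_j=\lambda/u_j$\;
\If{line $j$ is queried}{
Open the line, expose $j$, read the root one-port $\Phi$ of its tree, and close the line again\;
Set $y=\Phi(\lambda,u_j)$, $S_j=v_j(y+z_j|y|^2)$ and $l_j=v_j|y|^2/a_j^2$\;}
Truncate the results at degree $D$ and set $\lambda=1$\;
\caption{LF Query}\label{alg}
\end{algorithm}

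\begin{theorem}\label{tMain}
For arbitrary network data and any $D\ge1$, the structure stores $O(JD^4)$ numbers and performs each update and query in $O(D^8\log J)$ arithmetic operations in the worst case. A query computes the load series exactly up to degree $D$.

Let $0<\delta,\epsilon<1$ and $D=\lceil2\delta^{-1}\ln\epsilon^{-1}\rceil$. If the energized network has margin $\delta$ at the time of a query, then the load series converges at $\lambda=1$ to a solution of \eqref{b1}--\eqref{b3}, and the answer approximates that solution with accuracy $\epsilon$. In a forward network, it is the highest-voltage solution.
\end{theorem}
See Appendix \ref{aMain} for the proof. Updates may be arbitrarily large, and the networks met between queries need not be solvable. The proof also shows that, for unit taps, $v_0=1$ and $b$-bit data, integers of $O(D(b+\log J))$ bits suffice.

\subsection{Collapse Point and Extreme Voltages}\label{ssGlob}
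The series of the power drawn at the substation locates the collapse point, even when collapse starts in a remote lateral.

\begin{proposition}\label{pCol}
Let $0<\delta<1$ and $R\ge J$. With $D=O(\delta^{-1}\log(R/\delta))$, the structure returns a number $\hat\lambda$ such that
\[
\lambda_\star\le\hat\lambda\le(1+\delta)\lambda_\star
\]
whenever the energized network is forward and its normalized $|z_j|$ and nonzero $|\hat S_j|$ lie in $[1/R,R]$. The cost is that of one query and at most $D$ root extractions.
\end{proposition}
See Appendix \ref{aCol} for the proof. In a forward network, the structure can thus certify the margin required by Theorem \ref{tMain}. Voltage limits can also be monitored without visiting the nodes.

\begin{proposition}\label{pExt}
Let $0<\delta,\eta<1$. With $(\delta^{-1}\eta^{-1}\log J)^{O(1)}$ operations per update and query, the structure can report $\max_jv_j$ and $\min_jv_j$ to within $\eta$, whenever the energized network has margin $\delta$ and all $v_j^\circ\le2$.
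\end{proposition}
See Appendix \ref{aExt} for the proof.

\subsection{Application to Multi-Phase Networks}\label{ssMulti}
Let node $j$ have voltage $V_j\in\mathbb C^3$, with $V_0$ fixed and balanced, and let line $j$ have an arbitrary impedance matrix $Z_j$. The equations are
\begin{equation}\label{mp}
V_j=V_i-Z_jI_j,\quad I_j=\lambda\phi_j(V_j)+\sum_{j'\in\mathcal J'(j)}I_{j'} .
\end{equation}
The load current $\phi_j$ is a sum of terms
\[
eE\,\big(c_Z+c_I|E|^{-1}+c_P|E|^{-2}\big),\qquad E=e^TV_j,
\]
where $e$ ranges over the coordinate vectors (wye connections) and their differences (delta connections). The complex constants represent constant-impedance, constant-current and constant-power loads or generators. Let $m_j$ be the sum of their moduli at node $j$.

Let $Z_{jk}$ be the total impedance of the lines shared by the paths from $0$ to $j$ and to $k$. Then \eqref{mp} reads $\mathbf V+\lambda\Theta(\mathbf V)=\mathbf V^\circ$, where $\Theta_j(\mathbf V)=\sum_kZ_{jk}\phi_k(V_k)$ and $V_j^\circ=V_0$. We identify $\mathbb C^3$ with $\mathbb R^6$ and use maximum norms.

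\begin{definition}
The network is \emph{$\kappa$-regular}, for $\kappa\ge2$, if $\max_j\sum_k\|Z_{jk}\|m_k\le\kappa$ and there is a continuous path of solutions $\mathbf V(\lambda)$, $0\le\lambda\le1$, along which $\|\mathbf V\|\le\kappa$, every load has $|E|\ge1/\kappa$, and $\|(\mathrm{Id}+\lambda\,\mathrm D\Theta(\mathbf V))^{-1}\|\le\kappa$.
\end{definition}

This says that the operating point is reached from no load without approaching a singularity. It involves no sign condition and no envelope.

\begin{proposition}\label{pMulti}
Let $0<\epsilon\le1/2$. There is a structure for \eqref{mp} that performs each update and voltage query in
\[
\exp(\kappa^{O(1)})\,(\log\epsilon^{-1})^{O(1)}\log J
\]
operations. It returns $V_j(1)$ to within $\epsilon$ whenever the energized network is $\kappa$-regular.
\end{proposition}
See Appendix \ref{aMulti} for the proof. Here the load series may diverge at $\lambda=1$, and we sum it by the change of variable used by Barvinok \cite[Sec.~2.2]{Bar}.

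\section{Complexity Comparisons}\label{sComp}
We compare the method with existing solvers (Subsection \ref{ssOld}) and with what any method can achieve (Subsection \ref{ssLow}).

\subsection{Comparison with Existing Methods}\label{ssOld}
Newton-Raphson, BFS, holomorphic embedding and the method of \cite{HAC} each take $\Omega(J)$ operations per change. Consider a study that connects a new load or generator at each node in turn, and records the local voltage, the substation power and the extreme voltages. These methods take $\Omega(J^2)$ operations in total. For a fixed margin and fixed tolerances, Theorem \ref{tMain} and Proposition \ref{pExt} give $J(\log J)^{O(1)}$, including the $O(J)$ insertions that build the structure.

This comparison is asymptotic. The factor $D^8$ is large, and we do not claim a speedup on standard test feeders.

\subsection{Comparison with Lower Bounds}\label{ssLow}
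For fixed $\delta$ and $\epsilon<1/16$, the factor $\log J$ is optimal. Take an unloaded, de-energized forest whose lines have resistance $1/J$. Join node $j$ to the slack by a unit resistance, and put a demand $1/16$ at node $k$. Then $\lambda_\star\ge2$. Moreover, $v_j\le7/8$ if $j$ and $k$ are connected, and $v_j=1$ otherwise. This decides dynamic connectivity in forests, which requires $\Omega(\log J)$ cell probes per operation \cite{PD}.

The running time in Theorem \ref{tMain} is polynomial in $\log\epsilon^{-1}$ and in $\delta^{-1}$. One may ask whether $\log\delta^{-1}$ could replace $\delta^{-1}$. In the Online Matrix-Vector (OMv) problem, one is given an $N\times N$ Boolean matrix and then $N$ Boolean vectors, and must output each Boolean product before seeing the next vector. The OMv conjecture excludes total time $O(N^{3-c})$ for every $c>0$, even for randomized algorithms with polynomial preprocessing of the matrix \cite{OMv}.

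\begin{theorem}\label{tLow}
Assume the OMv conjecture, and let $c>0$. No algorithm with polynomial preprocessing and amortized time $O(J^{1/2-c})$ per update and query can do either of the following:
\begin{enumerate}
\item[(i)] report flows of the highest-voltage solution with accuracy $J^{-47}$, in networks with margin $J^{-29}$;
\item[(ii)] report $\lambda_\star$ to within a factor $1+J^{-29}$.
\end{enumerate}
This holds for forward networks with unit taps, nonnegative real and reactive demands and $O(\log J)$-bit data, in which only demands are updated.
\end{theorem}
See Appendix \ref{aLow} for the proof. Under the conjecture, neither Theorem \ref{tMain} nor Proposition \ref{pCol} can have a running time polynomial in $\log(J/(\epsilon\delta))$.

\section{Conclusions and Future Research}\label{sConc}
We showed that the nonlinear LF solution of a radial network with a fixed margin can be maintained, to any accuracy, in time logarithmic in the network size. The same port equivalents yield the collapse point and the extreme voltages, and they apply to multi-phase networks. Under the OMv conjecture, the problem requires polynomial time per change near collapse.

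Several questions remain. Practical use would require a much smaller power of $D$. We do not know whether the exponential dependence on $\kappa$ in Proposition \ref{pMulti} is necessary, or whether time $J^{1/2+o(1)}$ is achievable with no margin. Controls with deadbands or saturation are not analytic, and would need a different representation of the clusters.

\appendix[Omitted Proofs]

\subsection{Proof of Lemma \ref{lFwd}}\label{aFwd}
A solution has $\mathbf l\ge0$ by \eqref{b3}, so (a) implies (b). The load series has nonnegative coefficients. Its partial sums at $\lambda$ satisfy $\mathbf l^{[1]}=0$ and $\mathbf l^{[n+1]}\le\Psi(\lambda,\mathbf l^{[n]})$. Under (b), induction gives $\mathbf l^{[n]}\le\bar{\mathbf l}$ for all $n$. This proves (c) and $\mathbf l\le\bar{\mathbf l}$.

Under (c), the sum satisfies \eqref{n1}--\eqref{n3}. We show that $v_j>0$ by induction from the root. If $v_i>0$, then \eqref{b2}--\eqref{b3} give $v_iv_j=|v_i-z_j^*S_j|^2\ge0$. Suppose that $v_j=0$. By \eqref{recv}, $P_j'$ and $Q_j'$ vanish at $\lambda$. Their coefficients are nonnegative, so they vanish as series. Then \eqref{n3} reads $l_j=(|z_j|^2l_j+d_i)l_j$, which forces the series $l_j$ to vanish. Now \eqref{n2} gives $v_j=v_i>0$, a contradiction. This proves (a).

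Finally, every solution provides a vector $\bar{\mathbf l}$ for (b), and $d_j$ is nondecreasing in $\mathbf l$. Hence the sum has the highest voltages. \qed

\subsection{Proof of Lemma \ref{lMaj}}\label{aMaj}
By Lemma \ref{lFwd}(c), the solvable loadings of the envelope form an interval. It therefore has a solution at $\lambda$, which we mark with bars. Write $\|f\|_n$ for $\|f^{[n]}\|_\lambda$. We claim that $\|f\|_n\le\bar f$ for each of $f=l_j,P_j',Q_j',P_j,Q_j,d_j$ and all $n$.

This is clear for $n=0$. Suppose that it holds for $n$. Since the series have no constant terms, \eqref{n3} gives
\[
\|l_j\|_{n+1}\le\bar P_j^2+\bar Q_j^2+\bar d_i\bar l_j=\bar l_j .
\]
Using $\|d_k\|_n\le\bar d_k<1$ in \eqref{n1}, we obtain
\[
\|P_j'\|_{n+1}\le\lambda|\hat P_j|+\lambda\sum_{k\succeq j}|\re Y_k|+\sum_{k\succ j}|r_k|\bar l_k=\bar P_j' .
\]
The bounds for $Q_j'$, $P_j$ and $Q_j$ follow in the same way. The bound for $d_j$ follows from \eqref{n2}, working down from the root. This proves the claim.

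In the envelope, $|z_j|^2\bar l_j\le\bar d_j<1$ by \eqref{n2}, and $\bar P_j^2+\bar Q_j^2\le\bar l_j$ by \eqref{n3}. So all four barred quantities in \eqref{four} are less than one. \qed

\subsection{Proof of Theorem \ref{tMain}}\label{aMain}
\emph{Joins.} A line has two boundary nodes, since both its ends carry stubs, and it stores \eqref{line} for both directions. A stub stores \eqref{stub}. Let clusters $A$ and $B$ be joined at node $c$. Every boundary node of $A$ or $B$ other than $c$ is a boundary node of the union. There are three cases.
\begin{enumerate}
\item Both have two boundary nodes. Then $c$ is not a boundary node of the union. If $A$ is on the feeding side, the union stores $T_A\circ T_B$, and symmetrically for the other direction.
\item Only $A$ has two. We compose $T_A$ with the shear of $\Phi_B$ on the side of $c$. If $c$ is not a boundary node of the union, we take the closure with $c$ as far node.
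\item Both have one. The union stores $\Phi_A+\Phi_B$, or nothing if it has no boundary node.
\end{enumerate}
The maps \eqref{line} and all shears have no constant term, and have $U=u\gamma$ for a series $\gamma$ with positive constant term. Composition preserves both properties. Hence the inverses in \eqref{close} and in Algorithm \ref{alg} exist.

\emph{Exactness.} First omit the truncation. When node $0$ is exposed, every cluster of its tree is fed through a boundary node. The load series, written in the variables $(u,y)$, has no constant terms and satisfies \eqref{line} and \eqref{stub}. The three rules express a common voltage and the power balance at $c$. By induction, the load series satisfies the relation stored by every cluster, in the direction in which that cluster is fed.

No power leaves the root cluster at $j$, so $U(\lambda,u_j,0)=\lambda/v_0$. This equation determines $u_j$. The same induction applies to the subtree of $j$ with $j$ exposed, because stored series depend only on the edges inside a cluster. It gives $S_j'/v_j=\Phi(\lambda,u_j)$.

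By Subsection \ref{ssSer}, truncation preserves all terms up to degree $D+1$. As $u_j=\lambda/v_j^\circ+\dots$, the series $v_j=\lambda/u_j$, $S_j$ and $l_j$ are correct up to degree $D$.

\emph{Cost.} There are $O(J)$ clusters. Each holds $O(1)$ series in four real variables, and a product of two such series costs $O(D^5)$. A composition leaves $\lambda$ unchanged. It needs two products for each of the $O(D^3)$ monomials in $(u,\re y,\im y)$: one to form the substituted monomial, and one to multiply it by its coefficient. An inversion by \eqref{rev} needs $O(D^2)$ products, and a reciprocal needs $O(D)$. Each new cluster thus costs $O(D^8)$. An update or query uses $O(1)$ operations of Lemma \ref{lTop}. In particular, the downstream end of a line is found by opening it and testing connectivity to node $0$.

\emph{Accuracy.} By Lemma \ref{lMaj}, the load series converges absolutely at $\lambda=1$, with $|d_j|<1$. Its sum is therefore a solution. Letting $\lambda$ tend to $1+\delta$ in \eqref{tail} bounds each error by $(1+\delta)^{-D}\le e^{-\delta D/2}\le\epsilon$. The last assertion of the theorem follows from Lemma \ref{lFwd}.

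\emph{Word length.} Let the taps and $v_0$ equal one, and let the data be multiples of $2^{-b}$ of modulus at most $2^b$. The algorithm then uses only ring operations. By \eqref{n1}--\eqref{n3}, the $k$th output coefficient is an integer polynomial of degree at most $2k$ in the data. For the envelope, $\Psi(\lambda,\lambda\mathbf 1)=\lambda^2\Psi(1,\mathbf 1)$, so Lemma \ref{lFwd} gives
\begin{equation}\label{crude}
\lambda_\star\ge1/\max_j\Psi_j(1,\mathbf 1).
\end{equation}
The proof of Lemma \ref{lMaj} applies at any $\lambda<\lambda_\star$, and so bounds the $k$th coefficient by $(J2^b)^{O(k)}$. Computing modulo a suitable odd integer of $O(D(b+\log J))$ bits therefore determines the output exactly. \qed

\subsection{Proof of Proposition \ref{pCol}}\label{aCol}
Exposing node $0$ alone gives the substation power $v_0\Phi(\lambda,\lambda/v_0)$. For $k\ge2$, the real and imaginary parts of its $k$th coefficient add up to
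\[
c_k=\sum_j(r_j+x_j)\,l_j^{(k)}\ge0,
\]
in normalized quantities. Let $D=2n$ with $n\ge4$, and return
\[
\hat\lambda=\min_{n<k\le2n}(2R^2/c_k)^{1/k}.
\]
If all $\hat S_j$ vanish, then $\hat\lambda=\lambda_\star=\infty$. Otherwise some $l_j^{(2)}=|\hat S_j|^2$ is positive. Since $l_j\ge|z_j|^2l_j^2$ coefficientwise, $c_k>0$ for all even $k$, and $\hat\lambda$ is finite.

For $\lambda<\lambda_\star$ we have $|z_j|^2l_j\le d_j<1$. Hence $c_k\lambda^k\le\sum_j\sqrt2/|z_j|\le2R^2$, which gives $\lambda_\star\le\hat\lambda$.

For the other inequality, put $\theta=(1+\delta)^{-1/2}$ and evaluate all partial sums at $\lambda=\theta\hat\lambda$. Since $r_j+x_j\ge1/R$,
\begin{equation}\label{block}
l_j^{[2n]}-l_j^{[n]}\le R\sum_{n<k\le2n}c_k\lambda^k\le2R^3n\theta^n .
\end{equation}
If $\hat S_k=0$ for all $k\succeq j$, then $l_j$ is the zero series. Otherwise, for some $k\succeq j$, we have $l_j^{(4)}\ge|z_k|^2|\hat S_k|^4\ge R^{-6}$. By \eqref{crude}, $\lambda\ge\theta\lambda_\star\ge R^{-O(1)}$, so in this case $l_j^{[n]}\ge R^{-O(1)}$.

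As $\theta^{-1}-1\ge\delta/3$, a suitable $n=O(\delta^{-1}\log(R/\delta))$ in \eqref{block} gives $\mathbf l^{[2n]}\le\theta^{-1}\mathbf l^{[n]}$. The polynomial $\Psi(\lambda,\mathbf l^{[n]})$ has degree at most $2n$, and its coefficients are at most those of $\mathbf l$. By homogeneity,
\[
\Psi(\theta\lambda,\theta\mathbf l^{[n]})\le\theta^2\mathbf l^{[2n]}\le\theta\mathbf l^{[n]} .
\]
Lemma \ref{lFwd} yields $\lambda_\star\ge\theta\lambda=\hat\lambda/(1+\delta)$. \qed

\subsection{Proof of Proposition \ref{pExt}}\label{aExt}
For $0\le k\le K$, let each port equivalent also store the series $H_k=\sum_j(v_j/v_f)^k$. Here $f$ is the feeding node, and $j$ ranges over the nodes whose stubs lie in the cluster. Thus $H_k=0$ for a line and $H_k=1$ for a stub. The series $\gamma=U/u$ is the ratio of far to feeding squared voltage, so for $T_A\circ T_B$,
\[
H_k=H_k^A\circ T_B+(\gamma_A\circ T_B)^kH_k^B .
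\]
A shear keeps $H_k$, a closure substitutes as in \eqref{close}, and a sum of one-ports adds. All these series are correct up to degree $D$. Exposing node $0$ therefore gives $F_\pm^{[D]}$, where $F_\pm=\sum_j(5\pm v_j)^K$ is summed over the energized nodes.

By Lemma \ref{lMaj}, $\|v_j\|_\lambda\le4$ for $\lambda<1+\delta$. By \eqref{tail}, the truncation error in $F_\pm(1)$ is at most $(J+1)9^K(1+\delta)^{-D}$. This is at most $1/2$ for some $D=O((K+\log J)/\delta)$. With $M_\pm=\max_j(5\pm v_j)\in[1,9]$, we obtain
\[
\tfrac12M_\pm^K\le F_\pm^{[D]}(1)\le(J+2)M_\pm^K .
\]
For a suitable $K=O(\eta^{-1}\log J)$, the $K$th root determines $M_\pm$ to within $\eta$. \qed

\subsection{Proof of Proposition \ref{pMulti}}\label{aMulti}
\emph{Structure.} Take $u=V-V_0$ and $y=I$. A line is the two-port $(u+Z_jy,\,y)$, and a stub is the one-port $\lambda\phi_j(V_0+u)$. Consider the following properties of the linear parts: $\partial U/\partial u=\mathrm{Id}$, $\partial W/\partial u=0$ and $\partial\Phi/\partial u=0$ at the origin. They hold for lines and stubs, and are preserved by the join rules. Hence all inverses exist, and Appendix \ref{aMain} applies with thirteen variables. Solving $U(\lambda,u_j,0)=0$ gives $V_j(\lambda)$ up to degree $D$ in $D^{O(1)}\log J$ operations.

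\emph{Analytic extension.} Let the real coordinates of $\mathbf V$ take complex values. Within distance $1/(20\kappa)$ of a point of the path, each polynomial $|E|^2$ changes by less than half its value. So $\Theta$ is holomorphic there and bounded by $O(\kappa^2)$. By Cauchy's estimates, which do not depend on the dimension, there is $M=\kappa^{O(1)}$, with $M\ge40\kappa$, that bounds $\Theta$ and its first two derivatives within distance $1/M$ of the path.

Fix $\lambda_0\in[0,1]$, and put $\mathbf X=\mathbf V(\lambda_0)$ and $A=\mathrm{Id}+\lambda_0\mathrm D\Theta(\mathbf X)$. For complex $\lambda$ with $|\lambda-\lambda_0|<\beta=1/(8M^4)$, consider
\[
G(\Delta)=\Delta-A^{-1}\big[\mathbf X+\Delta+\lambda\Theta(\mathbf X+\Delta)-\mathbf V^\circ\big]
\]
on the ball $\|\Delta\|\le1/(4M^2)$. We have $\|\mathrm DG\|\le M^2(\|\Delta\|+\beta)\le1/2$ and $\|G(0)\|<1/(8M^2)$. Thus $G$ has a unique fixed point in the ball. It lies in the interior and is holomorphic in $\lambda$.

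By uniqueness and continuity, this local solution agrees with the path at real $\lambda\in[0,1]$ in the disc. The local solutions therefore agree on overlapping discs. Hence $\mathbf V$ extends holomorphically to the $\beta$-neighborhood of $[0,1]$, with norm at most $\kappa+1$.

\emph{Summation.} Put $\omega=\beta/2$ and
\[
\psi(\zeta)=-\omega\ln(1-\zeta),\quad \zeta_0=1-e^{-1/\omega},\quad \zeta_1=1-e^{-1-1/\omega}.
\]
For $|\zeta|\le\zeta_1$, we have $-\omega\le\re\psi\le1+\omega$ and $|\im\psi|\le\pi\omega/2$. So $\psi(\zeta)$ lies in that neighborhood. Since $\psi(0)=0$, the series $V_j\circ\psi$ is known up to degree $D$. Since $\psi(\zeta_0)=1$, evaluating this truncation at $\zeta_0$ approximates $V_j(1)$. By Cauchy's estimates, the error is at most $(\kappa+1)q^{D+1}/(1-q)$, where $q=\zeta_0/\zeta_1\le1-e^{-1/\omega}/2$. It is at most $\epsilon$ for some $D=\exp(\kappa^{O(1)})\log\epsilon^{-1}$. \qed

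\subsection{Proof of Theorem \ref{tLow}}\label{aLow}
We encode the matrix in laterals that are all close to collapse. A few demand updates bring the laterals of chosen rows and of one column much closer than the rest.

\emph{Network.} Let $\mathbf M$ be an $N\times N$ Boolean matrix, where $N$ is a large power of two. Set $v_0=1$ and
\[
\eta=N^{-6},\quad\mu=N^{-11},\quad\tau=N^{-52},\quad\delta_0=\tau\eta .
\]
The trunk is a path of $N$ blocks, starting at the slack. Each block has $N$ lines of impedance $\tau(2+\imath)$, followed by $N$ lines of impedance $\tau(1+2\imath)$. For $1\le p,q\le N$, let node $(p,q)$ be the downstream end of the $q$th line of block $p$. The sum of $r-x$ over the lines upstream of it is $\tau q$.

Every trunk node has base demand $2N^2(1+\imath)$. Let $2\tau h_{pq}$ be the lossless drop in squared voltage that these demands cause at $(p,q)$, so that $h_{pq}=O(N^6)$. Put
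\[
w_{pq}=1-2\tau(h_{pq}+q^2+1).
\]
If $M_{pq}=1$, attach at $(p,q)$ a \emph{probe}: a line of resistance $w_{pq}/(4\mu)$ and zero reactance, ending in a real demand $\mu$. Then $2N^2\le J\le3N^2$, and all data have $O(\log J)$ bits.

If a probe is fed at squared voltage $v$, its flow solves $P=\lambda\mu+w_{pq}P^2/(4\mu v)$. This requires $v\ge\lambda w_{pq}$, and gives
\begin{equation}\label{probe}
P=\frac{2\lambda\mu}{1\pm\xi},\qquad\xi=\sqrt{1-\lambda w_{pq}/v}.
\end{equation}

\emph{Updates.} Let $\mathbf g\in\{0,1\}^N$, $k\in\{1,\dots,N\}$ and $|t|\le1/2$. Add $2k(1-\imath)$ to the demand of the last trunk node. Put $o_0=0$ and $o_p=g_p-k^2-t$. Move a reactive demand $o_p-o_{p-1}$ from the upstream end to the downstream end of the first line of block $p$. For $p=1$ the upstream end is the slack, and we only add the demand downstream. All demands remain nonnegative. Changing $\mathbf g$ takes $O(N)$ updates, and changing $k$ or $t$ takes $O(1)$.

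The lossless squared voltage due to the trunk demands is now $\hat v_{pq}=1-2\tau(h_{pq}+2kq+o_p)$. Therefore
\begin{equation}\label{slack}
\hat v_{pq}-w_{pq}=2\tau\sigma_{pq},\quad\sigma_{pq}=(k-q)^2+1-g_p+t .
\end{equation}
Call a probe a \emph{hit} if $q=k$ and $g_p=1$. Hits have $\sigma_{pq}=t$, and all other probes have $\sigma_{pq}\ge1+t$. The $k$th entry of the Boolean product $\mathbf g^T\mathbf M$ is one exactly when there is a hit.

\emph{Solvability.} Suppose that $\sigma_{pq}\ge\eta$ at all probes, and let $1\le\lambda\le1+\delta_0$. Take $\bar l=N^9$ on trunk lines and $\bar l=4\lambda\mu^2/w_{pq}$ on probes. For $0\le\mathbf l\le\bar{\mathbf l}$, the linear equations \eqref{n1}--\eqref{n2} give probe flows at most $2\lambda\mu$, total trunk losses $O(\tau N^{11})$, and trunk flows $O(N^4)$. They also give trunk drops $O(\tau N^6)$, and
\begin{equation}\label{err}
\begin{split}
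\hat v_{pq}-v_{pq}&=O\big(\tau(\mu N^4+\tau N^{13}+\delta_0N^6)\big)\\
&=O(\tau N^{-7}).
\end{split}
\end{equation}
On a trunk line, $\Psi_j(\lambda,\bar{\mathbf l})=O(N^8)\le\bar l_j$. On a probe, $\Psi_j(\lambda,\bar{\mathbf l})\le\bar l_j$ is equivalent to $v_{pq}\ge\lambda w_{pq}$. This holds because, by \eqref{slack} and \eqref{err},
\[
v_{pq}-\lambda w_{pq}\ge2\tau\eta-O(\tau N^{-7})-\delta_0>0 .
\]
By Lemma \ref{lFwd}, $\lambda_\star\ge1+\delta_0\ge1+J^{-29}$, and the highest-voltage solution satisfies $\mathbf l\le\bar{\mathbf l}$.

\emph{Part (i).} Take $\lambda=1$ and $t\in\{\eta,4\eta\}$, so that the margin holds. Each probe flow is at most $2\mu$, which selects the plus sign in \eqref{probe}. By \eqref{slack} and \eqref{err}, $\xi^2=2\tau(\sigma_{pq}+O(N^{-7}))=O(N^{-50})$. The real flow $P_1$ on the first trunk line is the sum of the trunk demands, the trunk losses and the probe flows. Hence
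\[
P_1=C-2\sqrt2N^{-37}\sum_{\text{probes}}\sqrt{\sigma_{pq}+O(N^{-7})}+O(N^{-41}),
\]
where $C$ does not depend on $t$.

Raise $t$ from $\eta$ to $4\eta$. The square root of each hit increases by $N^{-3}(1+O(1/N))$. Each of the at most $N^2$ other square roots changes by $O(N^{-6})$. Thus $P_1$ falls by at least $N^{-40}$ if there is a hit, and changes by $O(N^{-41})$ otherwise. A query with accuracy $J^{-47}\le N^{-94}$ gives $P_1$ to within $N^{-42}$. So two queries decide whether there is a hit.

\emph{Part (ii).} Take $t=-1/2$. If there is no hit, then all probes have $\sigma_{pq}\ge1/2$, and $\lambda_\star\ge1+\delta_0$. If there is a hit, any solution at $\lambda=1-\delta_0$ would satisfy, at that probe,
\[
v_{pq}\le1-\lambda(1-\hat v_{pq})=\lambda w_{pq}-\lambda\tau+\delta_0<\lambda w_{pq}.
\]
This is impossible, so $\lambda_\star\le1-\delta_0$. An estimate within a factor $1+J^{-29}\le1+\delta_0$ separates the two cases.

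In either part, $N$ products are computed online with $O(N^2)$ updates and queries. Amortized time $O(J^{1/2-c})$ would give total time $O(N^{3-2c})$, contrary to the conjecture. \qed

\end{document}
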